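# Relaxation beyond 2 in inertial contraction algorithms for the convex minimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai, Cholamjiak, Inkrong and Kesornprom proved weak convergence of a contraction algorithm with two nonnegative summable inertial terms, a relaxation parameter $\gamma\in(0,2)$ and an adaptive stepsize with tolerance $\mu\in(0,1)$. We determine when inertia allows some $\gamma>2$ on all solvable composite convex problems in Hilbert spaces. With two constant nonnegative inertial coefficients, this is possible if and only if $\mu<1/2$. With any number of coefficients, chosen by any deterministic rule that keeps the first one nonnegative, it is possible if and only if $\mu<1/\sqrt2$. No such rule allows $\gamma>3$, while every $\gamma<3$ is allowed by some rule when $\mu$ is small. As an application, we obtain a sharp limit on the coefficient of the newest gradient in gradient methods with memory.

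*Key words and phrases.* contraction algorithm, inertial method, relaxation parameter, convex minimization, lower bound.

## 1. Introduction

Let $H$ be a real Hilbert space, let $g:H\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and let $f:H\to\mathbb R$ be convex with Lipschitz continuous gradient. We study the problem
$$\min_{x\in H}F(x),\qquad F=f+g,\tag{1.1}$$
whose solution set $\Phi$ is always assumed nonempty.

The relaxed proximal point algorithm converges for relaxation parameters $\gamma\in(0,2)$; see Eckstein and Bertsekas [4]. The same interval appears in the projection and contraction method of He [6] and in its version for inclusions by Zhang and Wang [20]. In 2001, Alvarez and Attouch [1] added an inertial term to the proximal point algorithm. Several inertial terms were later used in [7, 19].

In 2024, Suantai et al. [15] proposed an algorithm for monotone inclusions which, for (1.1), reads
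$$w_k=x_k+\eta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2}),\tag{1.2}$$
$$\begin{aligned}
y_k&=\operatorname{Prox}_{\lambda_kg}(w_k-\lambda_k\nabla f(w_k)),\\
d_k&=w_k-y_k-\lambda_k(\nabla f(w_k)-\nabla f(y_k)),\\
x_{k+1}&=w_k-\gamma\beta_kd_k,\qquad \beta_k=\langle w_k-y_k,d_k\rangle/\|d_k\|^2,\\
\lambda_{k+1}&=\min\Big\{\lambda_k,\ \frac{\mu\|w_k-y_k\|}{\|\nabla f(w_k)-\nabla f(y_k)\|}\Big\}.
\end{aligned}\tag{1.3}$$
We put $\beta_k=1$, respectively $\lambda_{k+1}=\lambda_k$, when a denominator vanishes. They obtained weak convergence for $\gamma\in(0,2)$, $\mu\in(0,1)$ and nonnegative summable $\eta_k,\delta_k$.

Their proof treats both inertial terms as perturbations. The two terms nevertheless act differently: on the oscillation $x_k=(-1)^k$, which prevents convergence at $\gamma=2$, the first amplifies and the second damps. We therefore ask how far inertia can enlarge the interval $(0,2)$. For problem (1.1) there are three sharp constants (Theorem 3.1).

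- Some constants $\eta,\delta\ge0$ in (1.2) allow some $\gamma>2$ exactly when $\mu<1/2$.
- Some deterministic rule with any number of inertial terms, and a nonnegative first coefficient, allows some $\gamma>2$ exactly when $\mu<1/\sqrt2$.
- Over all such rules and all $\mu$, the supremum of the allowed values of $\gamma$ is $3$.

In particular, for the value $\mu=0.9$ used in the experiments of [15], no nonnegative sequences $\eta_k,\delta_k$ allow $\gamma>2$. The gain for smaller $\mu$ is lost if $\eta_k,\delta_k$ are summable, or if general monotone inclusions are admitted (Remark 4.1). We know of no earlier convergence theorem for (1.3) with $\gamma>2$.

The closest earlier work concerns the heavy-ball method, which admits steps longer than $2/L$ on quadratics [14]. Its convergence region on smooth convex functions was studied numerically in [17]. Cycles and multiplier criteria for it are given in [5, 13], and a lower bound on its rate under predetermined schedules is given in [10].

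Our convergence proof uses the multipliers of Zames and Falb [18], as applied to optimization in [9]. Here they must also accommodate the nonlinear factor $\beta_k$ and an objective that is not strongly convex. Our counterexamples use cycles on roots of unity [5] and the resisting oracle technique [11], combined with convex interpolation as in [3, 16].

Section 2 collects the tools. Section 3 states the main theorem and proves the convergence results, and Section 4 gives the matching counterexamples. Section 5 treats gradient methods, and Section 6 concludes.

## 2. Preliminaries and lemmas

**Lemma 2.1.** *Let $(a_i,v_i,c_i)_{i\in I}$ be a nonempty family in $H\times H\times\mathbb R$, and put $B_{ij}=c_i-c_j-\langle v_j,a_i-a_j\rangle$.*

*(a) If all $B_{ij}\ge0$, then $g=\sup_j\{c_j+\langle v_j,\cdot-a_j\rangle\}$ is proper, lower semicontinuous and convex, with $g(a_i)=c_i$ and $v_i\in\partial g(a_i)$.*

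*(b)* [2, Theorem 2.4] *If $L>0$ and $B_{ij}\ge\|v_i-v_j\|^2/(2L)$ for all $i,j$, then there is a convex $f:H\to\mathbb R$ with $L$-Lipschitz gradient such that $f(a_i)=c_i$ and $\nabla f(a_i)=v_i$.*

Part (a) is immediate. We call a family *consistent* if it satisfies the hypothesis of (a).

**Lemma 2.2** (Opial [12]). *Let $C\subset H$ be nonempty. If $\lim_k\|p_k-x\|$ exists for every $x\in C$, and all weak sequential cluster points of $\{p_k\}$ lie in $C$, then $\{p_k\}$ converges weakly to a point of $C$.*

Throughout the paper,
$$t=t(\mu)=\mu/\sqrt{1-\mu^2}.$$
Thus $\mu<1/2$ means $3t^2<1$, and $\mu<1/\sqrt2$ means $t<1$.

**Lemma 2.3.** *Let $u\ne0$ and $\|u-d\|\le\mu\|u\|$ with $\mu<1$. Put $\beta=\langle u,d\rangle/\|d\|^2$, $s=\beta d$ and $r=u-s$. Then*
$$r\perp s,\qquad \|r\|\le t\|s\|,\qquad \frac1{1+\mu}\le\beta\le\frac1{1-\mu}.$$

*Proof.* The vector $s$ is the projection of $u$ on the line spanned by $d\neq0$. The hypothesis therefore reads $\|s-d\|^2+(1-\mu^2)\|r\|^2\le\mu^2\|s\|^2$. This gives $\|r\|\le t\|s\|$ and $|\beta-1|\le\mu|\beta|$. □

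Let $\mathbb D$ be the closed unit disc and $\mathbb T$ its boundary. We write $z=e^{i\vartheta}$ on $\mathbb T$, and $\int$ denotes the mean over $\mathbb T$. Let $\mathcal A$ be the set of functions that are analytic near $\mathbb D$ and have real Taylor coefficients. On $\mathbb T\setminus\{1\}$ we have $\operatorname{Re}\frac1{1-z}=\frac12$, and hence
$$\Big|\operatorname{Re}\frac{B(z)}{1-z}\Big|\le\frac{|B(1)|}2+\max_{\mathbb D}|B'|\qquad(B\in\mathcal A).\tag{2.1}$$
For a power series $P=\sum_jP_jz^j$ and a sequence with $s_k=0$ for $k\le0$, we write $(Ps)_k=\sum_jP_js_{k-j}$.

## 3. Main results

**Algorithm 3.1.** Take $\gamma>0$, $\mu\in(0,1)$, $\lambda_1>0$ and initial points $x_1,x_0,x_{-1},\dots$. For $k\ge1$, set
$$w_k=x_k+\sum_{j\ge1}\theta_{k,j}(x_{k-j+1}-x_{k-j})\tag{3.1}$$
and perform (1.3).

An *inertial rule* selects the real numbers $\theta_{k,j}$, finitely many of them nonzero for each $k$, subject only to $\theta_{k,1}\ge0$. The selection is deterministic. It may depend on $k$, on the initial data and on the vectors $w_i,y_i,\nabla f(w_i),\nabla f(y_i)$ with $i<k$.

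A rule is *constant* if $\theta_{k,j}=\theta_j$ are fixed numbers. The *rule $(\eta,\delta)$* is (1.2) with $\eta_k=\eta\ge0$ and $\delta_k=\delta\ge0$. A rule is *convergent at $(\gamma,\mu)$* if $\{x_k\}$ converges weakly to a point of $\Phi$ for every $H$, every problem (1.1), every $\lambda_1$ and all initial points.

**Remark 3.1.** Some condition on $\theta_{k,1}$ is needed for $\gamma$ to have a meaning. The choice $w_{k+1}=(1-\epsilon)w_k+\epsilon x_{k+1}$, whose first coefficient is $\epsilon-1$, merely replaces $\gamma$ by $\epsilon\gamma$.

Let $\Gamma(\mu)$ be the supremum of those $\gamma$ for which some inertial rule is convergent at $(\gamma,\mu)$. Let $\Gamma_2(\mu)$ be the same supremum over the rules $(\eta,\delta)$.

**Theorem 3.1.** *For $\mu\in(0,1)$ we have $2\le\Gamma_2(\mu)\le\Gamma(\mu)\le3$. Moreover:*

*(i) $\Gamma_2(\mu)>2$ if and only if $\mu<1/2$.*

*(ii) $\Gamma(\mu)>2$ if and only if $\mu<1/\sqrt2$. For $2/3<\mu<1/\sqrt2$,*
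$$\frac{(1-t)^2}{24}\le\Gamma(\mu)-2\le\frac{(1-t)^2}{t}.$$

*(iii) $\Gamma(\mu)\to3$ as $\mu\to0$.*

The proof is completed in Section 4. We begin with a convergence criterion for constant rules. Put
$$\Psi(z)=\sum_j\theta_jz^j,\qquad G(z)=1-\gamma+\frac{\gamma}{(1-z)(1-\Psi(z))}.\tag{3.2}$$

**Lemma 3.1.** *Suppose that $1-\Psi$ has no zero in $\mathbb D$. Let $S(z)=\sum_{j=1}^n\sigma_jz^j$ with $\sigma_j\ge0$ and $S(1)<\frac{1-\mu}{1+\mu}$. Let $\kappa\in\mathbb R$, $\nu>0$ and*
$$E(z)=\frac{\nu t^2}2+\frac{|S(z)+\kappa|^2}{2\nu}.$$
*If*
$$\inf_{\mathbb T\setminus\{1\}}\big(\operatorname{Re}[(1-S)G]-E\big)>0,\tag{3.3}$$
*then the rule is convergent at $(\gamma,\mu)$, and $\sum_k\|w_k-y_k\|^2<\infty$.*

*Proof.* **Step 1: reduction.** Put $\sigma=S(1)$. Choose $\mu'\in(\mu,1)$ for which the hypotheses still hold. In this proof $t$ and $E$ refer to $\mu'$, and $\epsilon>0$ is the corresponding infimum in (3.3).

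Since $\nabla f$ is Lipschitz continuous, $\lambda_k$ decreases to a positive limit. Also
$$\|w_k-y_k-d_k\|\le\mu\frac{\lambda_k}{\lambda_{k+1}}\|w_k-y_k\|.$$
Put $s_k=\beta_kd_k$, $r_k=w_k-y_k-s_k$ and $\ell_k=\beta_k\lambda_k$. We discard finitely many iterations and renumber. By Lemma 2.3, we may then assume that
$$r_k\perp s_k,\qquad\|r_k\|\le t\|s_k\|,\qquad \inf_k\ell_k>0,\qquad\sigma\ell_i\le\ell_k\quad(i,k\ge1).\tag{3.4}$$
The definition of $y_k$ gives $d_k\in\lambda_k\partial F(y_k)$, so $s_k\in\ell_k\partial F(y_k)$. We set $s_k=r_k=0$ for $k\le0$.

**Step 2: a formula for $y_k$.** The differences $\Delta_k=x_{k+1}-x_k$ satisfy $\Delta_k=\sum_j\theta_j\Delta_{k-j}-\gamma s_k$. Solutions of the homogeneous recurrence decay geometrically, because $1-\Psi$ has no zero in $\mathbb D$. Summing, and using $y_k=x_{k+1}+(\gamma-1)s_k-r_k$, we obtain
$$y_k=p_0-(Gs)_k-r_k+\rho_k\qquad(k\ge1),\tag{3.5}$$
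where $p_0\in H$ and $\rho_k\to0$ geometrically.

With $\tau=\gamma/(1-\Psi(1))>0$, write
$$G=\frac\tau{1-z}+G_0,\qquad(1-S)G=\frac{(1-\sigma)\tau}{1-z}+G_1,\qquad G_0,G_1\in\mathcal A.$$
Let $p_k=p_0-\tau\sum_{i\le k}s_i$. For $x^*\in\Phi$,
$$2\tau\langle s_k,p_k-x^*\rangle=\|p_{k-1}-x^*\|^2-\|p_k-x^*\|^2-\tau^2\|s_k\|^2.\tag{3.6}$$

**Step 3: square summability.** Set $y_k=x^*$ for $k\le0$, let $\phi_k=F(y_k)-F(x^*)\ge0$, and define
$$c_k=(1-\sigma)\langle s_k,y_k-x^*\rangle+\sum_j\sigma_j\langle s_k,y_k-y_{k-j}\rangle.$$
Convexity gives $c_k\ge\ell_k(\phi_k-\sum_j\sigma_j\phi_{k-j})$. Hence, by (3.4),
$$\sum_{k=1}^Nc_k\ge\sum_{k=1}^N\Big(\ell_k-\sum_j\sigma_j\ell_{k+j}\Big)\phi_k\ge0.\tag{3.7}$$
On the other hand, (3.5) and $r_k\perp s_k$ give
$$c_k=(1-\sigma)\langle s_k,p_k-x^*\rangle-\langle s_k,(G_1s)_k\rangle+\langle s_k,(Sr)_k\rangle+\langle s_k,\rho_k'\rangle,\tag{3.8}$$
where $\rho'_k\to0$ geometrically.

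Let $\tilde s_k=s_k$ for $k\le N$ and $\tilde s_k=0$ for $k>N$. Put $W(z)=\|\sum_k\tilde s_kz^k\|^2$, with the norm taken in the complexification of $H$. By Parseval's identity,
$$\sum_{k=1}^N\Big(\frac{(1-\sigma)\tau}2\|s_k\|^2+\langle s_k,(G_1s)_k\rangle\Big)=\int\operatorname{Re}[(1-S)G]\,W.$$
By (3.4), Young's inequality and Parseval's identity,
$$\sum_{k=1}^N\langle s_k,(Sr)_k\rangle=\sum_{k=1}^N\Big\langle r_k,\ \kappa\tilde s_k+\sum_j\sigma_j\tilde s_{k+j}\Big\rangle\le\int E\,W.$$
Summing (3.8) and using (3.3), (3.6) and (3.7), we get
$$\epsilon\sum_{k=1}^N\|s_k\|^2\le C+C\Big(\sum_{k=1}^N\|s_k\|^2\Big)^{1/2},$$
with $C$ independent of $N$. Thus $\sum_k\|s_k\|^2<\infty$.

**Step 4: convergence.** The sequences $w_k-y_k$, $x_{k+1}-y_k$ and $y_k-p_k=\rho_k-r_k-(G_0s)_k$ are now square summable. Since $\langle s_k,y_k-x^*\rangle\ge0$, identity (3.6) yields
$$\|p_k-x^*\|^2\le\|p_{k-1}-x^*\|^2+2\tau\|s_k\|\|y_k-p_k\|.$$
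The last term is summable, so $\lim_k\|p_k-x^*\|$ exists for each $x^*\in\Phi$.

In particular $\{y_k\}$ is bounded, and $\phi_k\le\langle s_k,y_k-x^*\rangle/\ell_k\to0$. By weak lower semicontinuity of $F$, all weak cluster points of $\{y_k\}$, and hence of $\{p_k\}$, lie in $\Phi$. Lemma 2.2 and $x_{k+1}-p_k\to0$ finish the proof. □

We first apply the criterion to two inertial terms.

**Theorem 3.2.** *(a) Let $\mu<1/2$. For every sufficiently small $\delta>0$ there is $\gamma_0>2$ such that the rule $(0,\delta)$ is convergent at $(\gamma,\mu)$ for all $\gamma\in[2,\gamma_0)$.*

*(b) Let $0\le\delta\le1/11$ and $1\le\gamma<\frac{2(1-\delta)}{1-2\delta}$. Then the rule $(0,\delta)$ is convergent at $(\gamma,\mu)$ for all sufficiently small $\mu$.*

*Proof.* Here $\Psi=\delta z^2$.

(a) Take $S=3\delta z$, $\kappa=3\delta/2$ and $\nu=9\delta/2$. On $\mathbb T$ we have $E=\delta(\frac94t^2+\frac54+\cos\vartheta)$. For $\gamma=2$,
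$$(1-z)(1-S)G=1+z-\delta(3z+z^2)+O(\delta^2)$$
uniformly on $|z|\le2$. On $\mathbb T\setminus\{1\}$,
$$\operatorname{Re}\frac{1+z}{1-z}=0,\qquad\operatorname{Re}\frac{3z+z^2}{1-z}=-2-\cos\vartheta.$$
By (2.1), uniformly on this set,
$$\operatorname{Re}[(1-S)G]-E=\tfrac34\delta(1-3t^2)+O(\delta^2).$$
So the hypotheses of Lemma 3.1 hold at $\gamma=2$ for small $\delta$. By (2.1) they persist for $\gamma$ near $2$.

(b) We have $8\delta(1+\delta)\le(1-\delta)^2$ and $\sin^2j\vartheta\le j^2\sin^2\vartheta\le2j^2(1+\cos\vartheta)$. Hence $R=\operatorname{Re}\frac1{1-\delta z^2}>0$ satisfies
$$\frac1{1-\delta}-R=2\sum_{j\ge1}\delta^j\sin^2j\vartheta\le\frac{4\delta(1+\delta)}{(1-\delta)^3}(1+\cos\vartheta)\le\frac{1+\cos\vartheta}{2(1-\delta)}.$$
Thus $1-\cos\vartheta\le2(1-\delta)R$, and on $\mathbb T$
$$\operatorname{Re}[(1-z)G]=\gamma R-(\gamma-1)(1-\cos\vartheta)\ge\big(2(1-\delta)-\gamma(1-2\delta)\big)R>0.$$
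Take $S=(1-2\mu)z$, $\kappa=0$ and $\nu=1/t$. Then $S(1)<\frac{1-\mu}{1+\mu}$, $E\le t$ and $(1-S)G=(1-z)G+2\mu zG$. By (2.1), condition (3.3) holds for small $\mu$. □

For $\delta=1/11$, part (b) reaches every $\gamma\in[2,20/9)$. With more terms, we can choose $G$ first and recover the rule from it.

**Theorem 3.3.** *Let $n\ge1$ be an integer, let $q=\sqrt{1+2/n}$, and suppose that*
$$2\le\gamma<2+\frac2{n+1}\cdot\frac{1-\mu}{1+\mu}\,(1-qt).\tag{3.9}$$
*Then some constant rule with $\theta_1=0$, and further coefficients of unrestricted sign, is convergent at $(\gamma,\mu)$.*

*Proof.* Choose $0<\sigma_1<\frac2{n+1}\frac{1-\mu}{1+\mu}$ such that $\gamma<\gamma^*:=2+\sigma_1(1-qt)$. Put
$$\sigma_j=\sigma_1\Big(1-\frac{j-1}n\Big)\quad(1\le j\le n),\qquad\kappa=\frac{\sigma_1}2,\qquad\nu=\frac{\sigma_1q}{2t}.$$
Then $S(1)=\sigma_1(n+1)/2<\frac{1-\mu}{1+\mu}$.

Write $E=\sum_{j=0}^nE_j\cos j\vartheta$ on $\mathbb T$, and let $\hat E(z)=\sum_jE_jz^j$. By the minimum principle, $\operatorname{Re}\hat E\ge0$ on $\mathbb D$. The polynomial $(1-z)(S+\kappa)$ has two coefficients equal to $\sigma_1/2$ and $n$ equal to $-\sigma_1/n$. Therefore
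$$2E_0-E_1=\int|1-z|^2E=\nu t^2+\frac{\sigma_1^2q^2}{4\nu}=\sigma_1qt.\tag{3.10}$$
Since $tS(1)\le\mu/(1+\mu)^2\le1/4$ and $1\le q\le\sqrt3$, we also have
$$E_0=\frac{\sigma_1qt}4+\frac t{\sigma_1q}\Big(\frac{\sigma_1^2}4+\sum_j\sigma_j^2\Big)\le tS(1)\Big(\frac q4+\frac5{4q}\Big)\le\frac38.$$

As $0<\gamma^*-\gamma<1$, there is $a\in(0,1)$ with $2(1-E_0)(1-a)=\gamma^*-\gamma$. Define $G_*$ by
$$(1-S)G_*=\hat E+(1-E_0)\Big(1-a+a\,\frac{1+z}{1-z}\Big).$$
Then $G_*$ satisfies (3.3), with infimum $(1-E_0)(1-a)$. Moreover $G_*(0)=1$, and (3.10) gives
$$G_*'(0)=\sigma_1+E_1+2a(1-E_0)=\gamma.$$

Since $|S|<1$ on $\mathbb D$, the function $Q=(1-z)(G_*+\gamma-1)$ belongs to $\mathcal A$. It has no zero in $\mathbb D$: the product $(1-S)(G_*+\gamma-1)$ has positive real part on $\mathbb D\setminus\{1\}$, and $Q(1)=2a(1-E_0)/(1-S(1))>0$. Also $Q(0)=\gamma$ and $Q'(0)=0$.

Hence $\Psi_*=1-\gamma/Q$ belongs to $\mathcal A$ and satisfies $\Psi_*(0)=\Psi_*'(0)=0$. It is related to $G_*$ by (3.2), and $1-\Psi_*$ has no zero in $\mathbb D$.

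Let $\Psi_m$ be the Taylor polynomial of $\Psi_*$ of degree $m$, and let $G^{(m)}$ correspond to it by (3.2). For large $m$, the polynomial $1-\Psi_m$ has no zero in $\mathbb D$. Furthermore, $(1-z)(1-S)(G^{(m)}-G_*)\to0$ uniformly near $\mathbb D$. By (2.1), $G^{(m)}$ satisfies (3.3) for large $m$. Lemma 3.1 applies to the rule given by the coefficients of $\Psi_m$. □

## 4. Examples of divergence

In all the examples $\lambda_1=1$, and the stepsize remains equal to $1$.

**Example 4.1.** Suppose that $1+\eta-\delta>0$ and
$$a:=1+2\eta-2\delta-\frac{2(1+\eta-\delta)}\gamma\ge0.$$
Let $H=\mathbb R$ and $f=0$, and let $g$ be the indicator function of $[-a,a]$. Then
$$x_k=(-1)^k,\qquad w_k=(1+2\eta-2\delta)x_k,\qquad y_k=ax_k$$
is a run of the rule $(\eta,\delta)$ for every $\mu$. This applies whenever $\gamma\ge2$ and $\delta\le\eta$, so the second inertial term is indispensable. Taking $\eta=0$ shows that the upper bound on $\gamma$ in Theorem 3.2(b) is sharp.

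**Theorem 4.1.** *If $\mu\ge1/2$ and $\gamma\ge2$, then every rule $(\eta,\delta)$ has a nonconstant periodic run on a problem (1.1) in dimension at most two.*

*Proof.* By Example 4.1 we may assume that $a=(\delta-\eta)/(1+\eta)>0$. Identify $\mathbb R^2$ with $\mathbb C$, let $\omega=e^{2\pi i/3}$, and put
$$P=1+\eta(1-\bar\omega)+\delta(\bar\omega-\omega),\qquad x_k=\omega^k/P,\qquad s=(1-\omega/P)/\gamma.$$
Here $\operatorname{Re}P\ge1$. Then (1.2) gives $w_k=\omega^k$, and $x_{k+1}=w_k-\gamma s\omega^k$. It suffices to find $f,g$ for which $\beta_kd_k=s\omega^k$.

From $\omega-P=(\omega-1)(1+\eta)(1-a\omega)$ we obtain $1/s=\gamma(1-K)$, where
$$K=\frac\omega{\omega-P}=\frac{(1+a)/2-i(1-a)/(2\sqrt3)}{(1+\eta)(1+a+a^2)}.$$
Thus $\operatorname{Re}K<1/2$ and $|\operatorname{Im}K|<1/(2\sqrt3)$. It follows that
$$|\arg s|<\pi/6,\qquad\rho:=1/\operatorname{Re}(1/s)\in(0,1).$$
The argument of $1-\frac12e^{i\psi}$ equals $\mp\pi/6$ at $\psi=\pm\pi/3$. So there is $\psi$ with $|\psi|<\pi/3$ for which $d=\rho(1-\frac12e^{i\psi})$ is a positive multiple of $s$.

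Put $y_k=(1-\rho)\omega^k$ and prescribe
$$f(y_k)=0,\quad\nabla f(y_k)=0,\qquad f(w_k)=\frac{\rho^2}4,\quad\nabla f(w_k)=\frac\rho2e^{i\psi}\omega^k.$$
Since $\cos\psi>\frac12>\cos(\psi\pm2\pi/3)$, we have
$$\langle\nabla f(w_k),w_k-w_j\rangle>0\quad(w_j\ne w_k),\qquad\langle\nabla f(w_k),w_k-y_j\rangle\ge\frac{\rho^2}2\cos\psi>\frac{\rho^2}4.$$
For these six points, therefore, all $B_{ij}$ are nonnegative, and they are positive whenever the two gradients differ. Lemma 2.1(b), with $L$ large, provides $f$.

Let $g$ be the indicator function of the triangle with vertices $y_0,y_1,y_2$. These vertices minimize $f+g$. We have $w_k-\nabla f(w_k)=y_k+d\omega^k$, and $d\omega^k$ lies in the normal cone at $y_k$ because $|\arg d|<\pi/3$. So (1.3) returns $y_k$ and $d_k=d\omega^k$.

The vector $\beta_kd_k$ is the projection of $w_k-y_k=\rho\omega^k$ on $\mathbb Rs\omega^k$, which is $s\omega^k$ by the choice of $\rho$. Finally, $|\nabla f(w_k)-\nabla f(y_k)|=\rho/2\le\mu|w_k-y_k|$, so $\lambda_{k+1}=1$. □

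The next two constructions apply to every inertial rule. We prescribe the data step by step and interpolate them at the end. Since the rule sees only these data, its run on the resulting problem is the prescribed one. We use only the following consequence of (3.1): if $e\perp x_i$ for all $i\le k$, then
$$\langle w_{k+1},e\rangle=(1+\theta_{k+1,1})\langle x_{k+1},e\rangle.\tag{4.1}$$

**Theorem 4.2.** *Let $2/3\le\alpha\le1/\sqrt2$, $\alpha<\mu$ and $\gamma\alpha\sqrt{1-\alpha^2}>1$. Then every inertial rule has a run with $\|x_k\|\to\infty$ on a problem (1.1) in $\ell^2$.*

*Proof.* Put $c=\alpha\sqrt{1-\alpha^2}\in[\frac3{10},\frac12]$. Choose $\epsilon\in(0,\frac1{10}]$ so small that
$$\alpha^2+3\epsilon^2\le\mu^2\quad\text{and}\quad\gamma c\bar\beta>1,\qquad\text{where }\ \bar\beta=\frac{1-\alpha^2-2\epsilon^2/3}{1-\alpha^2+4\epsilon^2/9}.$$
Let $e_0,e_1,\dots,e'_1,e'_2,\dots$ be an orthonormal basis, and let $H_k$ be the span of its vectors of index at most $k$. Let $V$ be the closed span of the $e'_k$, with projection $P_V$, and let $g$ be the indicator function of $V$. All initial points equal $e_0$.

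**Step 1: the run.** Suppose that $w_k$ and all $x_i$ with $i\le k$ lie in $H_{k-1}$, and that $b_k=\langle w_k,e_{k-1}\rangle>0$. This holds for $k=1$, with $b_1=1$. At $a=w_k$ and $a=y_k$ we prescribe $\nabla f(a)=\frac23a+\xi(a)$, where
$$\xi(w_k)=b_k\big(\tfrac3{10}e_k+\epsilon e_k'\big),\qquad y_k=\tfrac13P_Vw_k-\epsilon b_ke'_k,$$
$$\xi(y_k)=b_k\big((\tfrac23-\alpha^2)e_{k-1}-(c-\tfrac3{10})e_k\big).$$
Then $y_k=P_V(w_k-\nabla f(w_k))$, as (1.3) requires. For some $u$ orthogonal to $e_{k-1},e_k,e_k'$ we have
$$\begin{aligned}
w_k-y_k&=u+b_k(e_{k-1}+\epsilon e'_k),\\
\nabla f(w_k)-\nabla f(y_k)&=\tfrac23u+b_k\big(\alpha^2e_{k-1}+ce_k+\tfrac53\epsilon e'_k\big),\\
d_k&=\tfrac13u+b_k\big((1-\alpha^2)e_{k-1}-ce_k-\tfrac23\epsilon e'_k\big).
\end{aligned}$$
The second vector has squared norm $\frac49\|u\|^2+b_k^2(\alpha^2+\frac{25}9\epsilon^2)\le\mu^2\|w_k-y_k\|^2$. Hence $\lambda_{k+1}=1$. Moreover,
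$$\beta_k=\frac{\frac13\|u\|^2+b_k^2(1-\alpha^2-\frac23\epsilon^2)}{\frac19\|u\|^2+b_k^2(1-\alpha^2+\frac49\epsilon^2)}\ge\bar\beta.$$
We have $x_{k+1},w_{k+1}\in H_k$, and (4.1) gives
$$b_{k+1}\ge\langle x_{k+1},e_k\rangle=\gamma c\beta_kb_k\ge\gamma c\bar\beta\,b_k.$$
So the induction continues, $\{b_k\}$ increases, and $\|x_{k+1}\|\ge(\gamma c\bar\beta)^k$.

**Step 2: existence of $f$.** Let $D=\{0,w_1,y_1,w_2,y_2,\dots\}$ and $\xi(0)=0$. On $D$ we prescribe the values $\frac13\|a\|^2$ and the gradients $\frac23a+\xi(a)$. Since $\frac9{100}+\epsilon^2\le\frac1{10}$ and $\frac4{81}+\frac1{25}<\frac1{10}$, both $\xi(w_k)$ and $\xi(y_k)$ have norm at most $b_k/\sqrt{10}$.

The point $w_k$ is at distance at least $b_k$ from every other point of $D$. To see this, compare the $e_{j-1}$ coordinates when the other point is $w_j$ with $j>k$, and the $e_{k-1}$ coordinates otherwise. Also $\langle\xi(y_k),a'-y_k\rangle=0$ for $a'\in D$, unless $a'=w_j$ with $j\ge k$, in which case $\|a'-y_k\|\ge b_j\ge b_k$. Consequently
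$$\langle\xi(a),a'-a\rangle\le\|a'-a\|^2/\sqrt{10}\qquad(a,a'\in D).$$
The quantity $B$ of Lemma 2.1 thus satisfies
$$B_{a'a}=\tfrac13\|a'-a\|^2-\langle\xi(a),a'-a\rangle\ge\Big(\frac13-\frac1{\sqrt{10}}\Big)\|a'-a\|^2,$$
and the constant on the right is positive.

If $k$ is the larger index of two distinct points of $D$, their distance is at least $\epsilon b_k$. For $w_k$ this was shown above, and for $y_k$ it follows from the $e_k'$ coordinate. The prescribed gradients are therefore $(\frac23+\frac1\epsilon)$-Lipschitz on $D$, and Lemma 2.1(b) applies with $L$ large. Since $\nabla f(0)=0$ and $0\in V$, we have $0\in\Phi$. □

**Theorem 4.3.** *Let $\gamma>1$ and $\mu\in(0,1)$. Every inertial rule has a run on a problem (1.1) in $\ell^2$, with $f=0$ and $0\in\Phi$, such that*
$$\|w_k-y_k\|\ge\Big(\frac{\gamma-1}2\Big)^{k-1},\qquad\|x_{k+1}\|\ge\gamma\Big(\frac{\gamma-1}2\Big)^{k-1}\qquad(k\ge1).$$

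*Proof.* For $f=0$, step (1.3) is $x_{k+1}=w_k-\gamma v_k$ with $v_k=w_k-y_k\in\partial g(y_k)$. Let $e_0,e_1,\dots$ be an orthonormal basis and $H_k=\operatorname{span}\{e_0,\dots,e_k\}$. All initial points equal $2e_0$. We construct a consistent family $(y_j,v_j,c_j)_{j\ge0}$ with $y_j,v_j\in H_j$, starting from $(0,0,0)$.

At stage $k$, the triples with $j<k$ are given and consistent, and $w_k$ and all $x_i$ with $i\le k$ lie in $H_{k-1}$. We also have $\hat y_k,\hat v_k\in H_{k-1}$, $c_k\in\mathbb R$ and $b_k>0$ such that $\hat y_k+\hat v_k=w_k$ and, for $j<k$,
$$\langle v_j,\hat y_k-y_j\rangle\le c_k-c_j,\qquad\langle\hat v_k,y_j-\hat y_k\rangle\le c_j-c_k-b_k^2.\tag{4.2}$$
For $k=1$, take $\hat y_1=\hat v_1=e_0$, $c_1=0$ and $b_1=1$.

Define
$$y_k=\hat y_k-b_ke_k,\qquad v_k=\hat v_k+b_ke_k.$$
Then $y_k+v_k=w_k$, and (4.2) says precisely that adding $(y_k,v_k,c_k)$ keeps the family consistent. By (4.1),
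$$w_{k+1}=\tilde w-h_kb_ke_k,\qquad\tilde w\in H_{k-1},\tag{4.3}$$
with $h_k=\gamma(1+\theta_{k+1,1})\ge\gamma$.

By (4.2), the triples with $j<k$ together with $(\hat y_k,\hat v_k,c_k)$ are also consistent. Let $\tilde g$ interpolate them on $H_{k-1}$, as in Lemma 2.1(a). Put $\tilde y=\operatorname{Prox}_{\tilde g}(\tilde w)$ and $\tilde v=\tilde w-\tilde y\in\partial\tilde g(\tilde y)$, and set
$$c_{k+1}=\tilde g(\tilde y),\qquad b_{k+1}=\frac{h_k-1}2\,b_k,$$
$$\hat y_{k+1}=\tilde y-(b_k+b_{k+1})e_k,\qquad\hat v_{k+1}=\tilde v-b_{k+1}e_k.$$
The last two vectors sum to $w_{k+1}$. For $j<k$,
$$\begin{aligned}
\langle v_j,\hat y_{k+1}-y_j\rangle&=\langle v_j,\tilde y-y_j\rangle,\\
\langle\hat v_{k+1},y_j-\hat y_{k+1}\rangle&=\langle\tilde v,y_j-\tilde y\rangle-b_{k+1}(b_k+b_{k+1}),
\end{aligned}$$
while for $j=k$,
$$\begin{aligned}
\langle v_k,\hat y_{k+1}-y_k\rangle&=\langle\hat v_k,\tilde y-\hat y_k\rangle-b_kb_{k+1},\\
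\langle\hat v_{k+1},y_k-\hat y_{k+1}\rangle&=\langle\tilde v,\hat y_k-\tilde y\rangle-b_{k+1}^2.
\end{aligned}$$
The subgradient inequalities of $\tilde g$ now give (4.2) at stage $k+1$.

Let $g$ interpolate the whole family. Then $0\in\partial g(0)$ and $y_k=\operatorname{Prox}_g(w_k)$ for all $k\ge1$. The estimates follow from $\langle v_k,e_k\rangle=b_k$, $\langle x_{k+1},e_k\rangle=-\gamma b_k$ and $b_k=\prod_{i<k}\frac{h_i-1}2$. □

*Proof of Theorem 3.1.* For $\gamma<2$, Lemma 3.1 applies with $\Psi=S=0$, $\kappa=0$ and small $\nu$, since $\operatorname{Re}G=1-\gamma/2$. So $\Gamma_2\ge2$. Theorem 4.3 gives $\Gamma\le3$.

Part (i) follows from Theorems 3.2(a) and 4.1. Part (iii) follows from Theorem 3.3 with $n=1$.

For (ii), let first $\mu<1/\sqrt2$ and take $n=\lceil2/(1-t)\rceil$. Then
$$1-qt\ge\frac{1-t}2,\qquad n+1\le\frac4{1-t},\qquad\frac{1-\mu}{1+\mu}>\frac16.$$
So (3.9) gives $\Gamma(\mu)\ge2+(1-t)^2/24$.

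If $\mu>2/3$, let $\alpha$ increase to $\min\{\mu,1/\sqrt2\}$ in Theorem 4.2. For $\mu\ge1/\sqrt2$ this gives $\Gamma(\mu)\le2$. For $\mu<1/\sqrt2$ it gives
$$\Gamma(\mu)\le\frac1{\mu\sqrt{1-\mu^2}}=t+\frac1t=2+\frac{(1-t)^2}t.\qquad\square$$

**Remark 4.1.** Two features of the setting of [15] each rule out $\gamma>2$, for every $\mu$.

(a) *General monotone operators.* Let $T$ be the shift $e_k\mapsto e_{k+1}$ on $\ell^2$. The map $(I+T)/2$ is firmly nonexpansive and fixes $0$, so it is the resolvent of a maximally monotone operator having $0$ as a zero. Use it in place of $\operatorname{Prox}_g$, with $f=0$ and all initial points equal to $e_0$. By (4.1), every inertial rule gives $\langle x_{k+1},e_k\rangle\ge(\gamma/2)^k$.

(b) *Summable sequences $\eta_k,\delta_k$ fixed in advance.* On $\mathbb R$, take $f=0$, a convex quadratic $g$ minimized at $0$, and all initial points equal to $1$. Then $x_{k+1}=\zeta w_k$, where any $\zeta\in(1-\gamma,1)$ can be arranged. The functions $X_k(\zeta)=x_k/\zeta^{k-1}$ satisfy
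$$X_{k+1}-X_k=\eta_k(X_k-\zeta^{-1}X_{k-1})+\delta_k(\zeta^{-1}X_{k-1}-\zeta^{-2}X_{k-2}).$$
By summability they are locally uniformly bounded, and hence converge locally uniformly, on $\mathbb C\setminus\{0\}$. The limit is analytic and equals $1$ at $\zeta=1$. It is therefore nonzero at some $\zeta\in(1-\gamma,-1)$, and there $|x_k|\to\infty$.

## 5. Application to gradient methods

Let $\varphi$ be convex with $1$-Lipschitz gradient. Consider a method
$$w_{k+1}=w_k-h_k\nabla\varphi(w_k)-\sum_{j<k}h_{k,j}\nabla\varphi(w_j),\tag{5.1}$$
whose real coefficients may depend deterministically on the gradients already observed.

**Corollary 5.1.** *(a) If the method always chooses $h_k>1$, then there are such a function $\varphi$ on $\ell^2$, minimized at $0$, and a starting point with $\|w_1\|=2$, for which*
$$\|\nabla\varphi(w_{k+1})\|\ge\prod_{i=1}^k\frac{h_i-1}2\qquad(k\ge1).$$
*In particular, if always $h_k\ge3$, the gradients do not tend to zero.*

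*(b) For each $h\in[2,3)$ there is a method (5.1) with $h_k\equiv h$ for which $\nabla\varphi(w_k)\to0$ and $\{w_k\}$ converges weakly to a minimizer, whenever $\varphi$ has one.*

*Proof.* The convex functions with $1$-Lipschitz gradient are exactly the Moreau envelopes of proper lower semicontinuous convex functions $g$. For such a pair, $\nabla\varphi=I-\operatorname{Prox}_g$, and the minimizers coincide.

The construction in Theorem 4.3 uses the method only through (4.3), which holds for (5.1). This proves (a).

For (b), take the rule of Theorem 3.3 with $\gamma=h$, $n=1$ and small $\mu$. Run it with $f=0$, $\lambda_1=1$ and equal initial points. Since $\theta_1=0$, the sequence $\{w_k\}$ has the form (5.1) with $h_k=h$, and Lemma 3.1 gives both conclusions. □

For an $L$-Lipschitz gradient the limit is $3/L$. The coefficient of the newest gradient in the optimized gradient method of Kim and Fessler [8] tends to this value, apart from its special last step.

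## 6. Conclusions

For convex minimization, the second inertial term of [15] has an effect that the first cannot have. With a small constant coefficient it allows $\gamma>2$ when $\mu<1/2$, and no constant nonnegative pair does so when $\mu\ge1/2$. For general deterministic rules with a nonnegative first coefficient, the threshold is $\mu=1/\sqrt2$, and the supremum of $\gamma$ over all tolerances is $3$.

The counterexamples for general rules are infinite dimensional, and we make no claim that a larger $\gamma$ gives a faster method. We have not determined the exact values of $\Gamma_2(\mu)$ and $\Gamma(\mu)$ below their thresholds. It also remains open whether two nonconstant, nonsummable coefficient sequences can allow $\gamma>2$ when $1/2\le\mu<1/\sqrt2$.

## References

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

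[2] Azagra, D.; Le Gruyer, E.; Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* **274** (2018); arXiv:1706.02235.

[3] Drori, Y.; Taylor, A. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* **68** (2022), 101590.

[4] Eckstein, J.; Bertsekas, D. P. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* **55** (1992), 293–318.

[5] Goujaud, B.; Taylor, A.; Dieuleveut, A. Provable non-accelerations of the heavy-ball method. *Math. Program.* (2025); arXiv:2307.11291.

[6] He, B. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **35** (1997), 69–76.

[7] Iyiola, O. S.; Shehu, Y. Convergence results of two-step inertial proximal point algorithm. *Appl. Numer. Math.* **182** (2022), 57–75.

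[8] Kim, D.; Fessler, J. A. Optimized first-order methods for smooth convex minimization. *Math. Program.* **159** (2016), 81–107.

[9] Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **26** (2016), 57–95.

[10] Ma, J.; Zhang, J. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656 (2026).

[11] Nemirovski, A. S.; Yudin, D. B. *Problem complexity and method efficiency in optimization.* Wiley, 1983.

[12] Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **73** (1967), 591–597.

[13] Pasechnyuk-Vilensky, D.; Takáč, M. Two answers on heavy-ball dynamics. arXiv:2610.09912 (2026).

[14] Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4** (1964), no. 5, 1–17.

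[15] Suantai, S.; Cholamjiak, P.; Inkrong, P.; Kesornprom, S. A fast contraction algorithm using two inertial extrapolations for variational inclusion problem and data classification. *Carpathian J. Math.* **40** (2024), no. 3, 737–752.

[16] Taylor, A. B.; Hendrickx, J. M.; Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161** (2017), 307–345.

[17] Upadhyaya, M.; Banert, S.; Taylor, A. B.; Giselsson, P. Automated tight Lyapunov analysis for first-order methods. arXiv:2302.06713.

[18] Zames, G.; Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6** (1968), 89–108.

[19] Zhang, C.; Dong, Q. L.; Chen, J. Multi-step inertial proximal contraction algorithms for monotone variational inclusion problems. *Carpathian J. Math.* **36** (2020), no. 1, 159–177.

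[20] Zhang, C.; Wang, Y. Proximal algorithm for solving monotone variational inclusion. *Optimization* **67** (2018), no. 8, 1197–1209.
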